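# Slow Straight Through Estimators: On a Gaussian mixture, fixed monotone surrogates need exponential time to settle at the true minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with binary activations is usually trained by the Straight Through Estimator (STE), which back-propagates through a surrogate of the step function. It has been shown that the clipped Relu surrogate breaks the scale symmetry of the network and, for Gaussian input and a Relu teacher, selects a scale at which the true minimum is a fixed point. We ask how far this mechanism can be improved by a better surrogate. We construct a one-hidden-layer network with an output bias, a tanh teacher, and a two-component Gaussian mixture input arbitrarily close to Gaussian. For every fixed nondecreasing Lipschitz surrogate whose slope does not vanish at the threshold, population training with small, non-summable learning rates needs $\exp(\Omega(\varepsilon^{-1/2}))$ steps, as $\varepsilon\to0$, to bring the excess loss below $\varepsilon$ and keep it there. Bounded surrogates and surrogates of power growth never converge to the minimum. The same holds for the bias-free network with a Relu teacher, if the surrogate is no steeper on the negative side than on the positive side. The order of the exponent is optimal: logarithmic tails attain it from initial points near the minimum with large weight norm. With an output bias, this upper bound holds at every nondegenerate local minimum, for all regular, light-tailed data.

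## 1 Introduction

The derivative of a binary activation is zero almost everywhere. The STE replaces it in the backward pass by the derivative of a surrogate $\mu$ (Bengio et al. (2013); Hubara et al. (2017)). The resulting vector is biased, and it need not vanish at a minimum of the loss when the labels cannot be fitted exactly.

The paper *Proper Straight Through Estimator: Breaking symmetry promotes convergence to true minimum*, cited below as PSTE, found a mechanism that can remove this bias. The loss does not depend on the norm of the hidden weight $w$, so each minimum is a ray. The identity and Relu STE gradients are constant along the ray. The clipped Relu (cRelu) STE gradient varies, and it may vanish somewhere. PSTE verifies this for Gaussian input and a Relu teacher. It conjectures that symmetry breaking promotes convergence in general, and supports this with experiments on Gaussian mixtures.

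There are many ways to break the symmetry, and the surrogate could even be designed for the data. We determine the best rate that this freedom can guarantee.

### 1.1 Main contribution

All results concern the squared loss and population updates with a fixed surrogate.

Our main result is a lower bound (Theorem 2). Consider the mixture example with tanh teacher and output bias. There is a constant $c>0$ such that, for every nondecreasing Lipschitz surrogate with nonvanishing slope at the threshold, every initialization, and all non-summable learning rates at most $1/(m+1)$,
$$\sup_{t\ge T}\,(L_t-\min L)\ \ge\ \frac{c}{\log^2T}\qquad\text{for all large }T .$$
Here $m$ is the number of patches and $L_t$ is the loss at step $t$. The bound also holds for the bias-free network and Relu teacher of PSTE, with the same mixture input, when $\mu'(-\xi)\le\mu'(\xi)$ for $\xi>0$. In both examples the identity, Relu, cRelu, hard tanh and sigmoid STEs all fail to converge to the minimum.

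We also prove a matching local upper bound (Theorem 1). With an output bias and $\mu'(\xi)=\min(1,1/|\xi|)$, every nondegenerate local minimum attracts nearby initial points of large norm, and the excess loss is $O(1/\log^2t)$. The data need only a regularity condition. A one-sided version covers our bias-free example.

The logarithm comes from a conflict. In our examples the bias can disappear only if $|w|\to\infty$, but $|w|$ is driven by the surrogate itself. A derivative that decays much faster than $1/|\xi|$ pushes the norm down. One that decays much more slowly stays biased at every norm. The borderline tail spreads its weight over $\log|w|$ scales and leaves a relative bias of order $1/\log|w|$.

### 1.2 Related works

Yin et al. (2019) compared the identity, Relu and cRelu STEs for Gaussian input and a binary teacher. Long et al. (2021) treated a class of monotone surrogates for the hinge loss. Jeong et al. (2025) gave finite-sample guarantees for a planted Gaussian model and observed failures on non-Gaussian data experimentally. PSTE is the closest work. From it we take the misspecified setting, the idea of scale selection, and the slicing of the gradient in Eq. (2).

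Two recent papers prove failures of the identity STE on finite training sets. Eamaz (2026a) shows that training with rounded outputs does not settle at the best prediction for almost all targets. Eamaz (2026b) certifies failure in wide networks by a linear functional that every update decreases. We use a separating functional of this classical kind in Eq. (6). To our knowledge, no earlier work gives a rate lower bound that holds simultaneously over such a class of surrogates, or a matching upper bound.

The log-tailed Relu was proposed and tested by Cai et al. (2017). Reducing bias by steepening the surrogate on an external schedule is the slope annealing of Chung et al. (2017), which parallels the shrinking bandwidth of Horowitz (1992). Such schedules are outside our lower bound. A $1/\log t$ rate for directions also occurs in separable logistic regression (Soudry et al. (2018)). There the norm grows logarithmically, whereas in Theorem 1 it grows polynomially.

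### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_j$ for coordinate vectors, and $\sigma(\xi)=1_{\{\xi>0\}}$. For $w\ne0$ we put
$$s=|w|,\qquad u=w/s .$$
Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on the data distribution and the minimum under study. The threshold in "for large $t$" or "for large $x$" may depend on the surrogate and the run.

## 2 General discussion on monotone STEs in one-hidden layer CNN

### 2.1 Preliminaries

The input $Z$ consists of patches $z_1,\dots,z_m\in\mathbb R^n$, with $m\ge1$ and $n\ge2$. The network and its loss are
$$y=b+\sum_i v_i\,\sigma(z_i\cdot w),\qquad L(\theta,u)=\tfrac12\mathbb E\,(y-y^*)^2 .$$
With an *output bias*, $\theta=(b,v)$ is trained. In the *bias-free* network, $b=0$ and $\theta=v$.

Let $\bar y(Z)=\mathbb E[y^*\mid Z]$. We call the data **regular** if $\mathbb E(y^*)^2<\infty$, the input has a positive density $P$, and both $\phi=P$ and $\phi=\bar yP$ are locally Lipschitz with $|\phi|+|\nabla\phi|\le Ce^{-c|Z|^2}$ almost everywhere. Finite mixtures of nondegenerate Gaussians with Lipschitz teachers are regular. We assume regularity throughout.

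A local minimum $(\theta^\circ,u^\circ)$ is **nondegenerate** if $L$ is $C^2$ near it and has positive definite Hessian there, with $u$ ranging over the unit sphere. This forces $v^\circ\ne0$. We write $L^\circ$ for its loss and
$$\delta=|\theta-\theta^\circ|+|u-u^\circ| .$$
Then $L-L^\circ\asymp\delta^2$ for small $\delta$.

### 2.2 Back-propagation and STE gradients

A surrogate $\mu(\xi)=\int_0^\xi\kappa$ is **admissible** if $\kappa$ is a bounded, nonnegative Borel function and
$$\liminf_{\xi\downarrow0}\,\big(\kappa(\xi)+\kappa(-\xi)\big)>0 .$$
Its STE gradient is
$$G(\theta,w)=\mathbb E\Big[(y-y^*)\sum_i v_i\,\kappa(z_i\cdot w)\,z_i\Big].\tag{1}$$

**Algorithm 1** (Yin et al. (2019)). Given $(\theta_0,w_0)$ and learning rates $\eta_t$, iterate
$$\theta_{t+1}=\theta_t-\eta_t\nabla_\theta L(\theta_t,w_t),\qquad w_{t+1}=w_t-\eta_t\,G(\theta_t,w_t).$$

We slice Eq. (1) by the distance to the threshold. For $\tau\ne0$, define the hyperplane integrals
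$$F(\theta,u,\tau)=\sum_iv_i\int_{z_i\cdot u=\tau}(y-\bar y)\,z_i\,P,\qquad \rho(\theta,u,\tau)=\sum_iv_i\int_{z_i\cdot u=\tau}(y-\bar y)\,P .$$
Then
$$G=\int_{\mathbb R}\kappa(s\tau)F(\theta,u,\tau)\,d\tau,\qquad u\cdot F=\tau\rho .\tag{2}$$
Let $g(\theta,u)$ be the true gradient of $L$ with respect to $u$ on the sphere.

**Lemma 1.** *For $\theta$ in a bounded set, the following hold.*

1. *On each of $\tau>0$ and $\tau<0$, the functions $F$ and $\rho$ are locally Lipschitz in $(\theta,u,\tau)$. Their values and local Lipschitz constants are $O(e^{-c\tau^2})$.*
2. *$g=\frac12\big(F(0+)+F(0-)\big)$. If each $z_i$ has the same law as $-z_i$, then $F(0+)=F(0-)=g$.*
3. *$\rho(0+)-\rho(0-)>0$ whenever $v\neq0$.*
4. *$\int_0^\infty\rho\,d\tau=v\cdot\nabla_vL$. With an output bias, $\int_{\mathbb R}\rho\,d\tau=(\sum_iv_i)\,\partial_bL$.*

Thus the true gradient uses $F$ only at the threshold, while the STE averages $F$ over a range of distances.

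### 2.3 Log-tailed STEs

**Theorem 1 (upper bound).** *Let the data be regular, let $(\theta^\circ,u^\circ)$ be a nondegenerate local minimum, and let $\eta_t=\eta\in(0,1/(m+1)]$. Assume one of the following.*

*(a) The network has an output bias and $\kappa(\xi)=\min(1,1/|\xi|)$.*

*(b) The network is bias-free, each $z_i$ has the same law as $-z_i$, $\rho(\theta^\circ,u^\circ,0+)>0$, and $\kappa(\xi)=\sigma(\xi)\min(1,1/|\xi|)$.*

*If $\delta_0$ is small enough and $|w_0|$ is large enough, then as $t\to\infty$,*
$$|w_t|\asymp t^{1/3},\qquad \delta_t=O(1/\log t),\qquad L_t-L^\circ=O(1/\log^2t).$$
*Here the implicit constants may also depend on $\eta$ and the initial point.*

The surrogate in (b) is the log-tailed Relu, and the one in (a) is its odd extension. Lemma 1 and Theorem 1 are proved in Appendix A.

## 3 One-hidden layer CNN with binary activation: mixture Gaussian input and labels generated by non-quantized networks

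Fix any $\beta\in(0,1)$. The patches are independent copies of a vector $z$, obtained from a standard Gaussian vector $X\in\mathbb R^n$ by
$$z=\begin{cases}X&\text{with probability }1-\beta,\\ (2X_1,\ 2X_1+X_2,\ X_3,\dots,X_n)&\text{with probability }\beta.\end{cases}$$
The labels are $y^*=\sum_iv_i^*f(z_i\cdot\mathbf e_1)$. We consider two examples.

- **Example T.** The teacher is $f=\tanh$, $v^*\ne0$, and the network has an output bias.
- **Example R.** The teacher is $f(\tau)=\max(\tau,0)$, $\sum_iv_i^*\ne0$, and the network is bias-free.

Setting $\beta=0$ in Example R gives the model solved in PSTE.

### 3.1 Population loss and its minima

Let $p$ be the density of $z\cdot\mathbf e_1$, and put $c_f=\mathbb Ef(|z\cdot\mathbf e_1|)$. Appendix B.1 shows that the global minima are nondegenerate and are as follows.

1. In Example R, the only one is $u^\circ=\mathbf e_1$, $v^\circ=c_fv^*$.
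2. In Example T, they are $\pm(\theta^\circ,u^\circ)$, where $u^\circ=\mathbf e_1$, $v^\circ=2c_fv^*$ and $b^\circ=-c_f\sum_iv_i^*$.

At $(\theta^\circ,u^\circ)$ the residual is $y-y^*=\sum_iv_i^*q(z_i\cdot\mathbf e_1)$, with $q(\tau)=c_f-f(\tau)$ for $\tau>0$. In Example T the function $q$ is odd, and in Example R it vanishes for $\tau<0$. In both cases $pq$ integrates to zero on each half-line.

### 3.2 STE gradient

By Bayes' rule,
$$\mathbb E[z\mid z\cdot\mathbf e_1=\tau]=\tau\big(\mathbf e_1+\pi(\tau)\mathbf e_2\big),\qquad \pi(\tau)=\frac{\beta}{\beta+2(1-\beta)e^{-3\tau^2/8}} .$$
The function $\pi$ is strictly increasing in $|\tau|$. Terms involving two different patches vanish, by independence and $\int pq=0$. With $B=v^\circ\cdot v^*>0$, we obtain
$$F^\circ(\tau):=F(\theta^\circ,u^\circ,\tau)=B\,p(\tau)q(\tau)\,\tau\big(\mathbf e_1+\pi(\tau)\mathbf e_2\big).\tag{3}$$
This function is even in Example T and vanishes for $\tau<0$ in Example R. It has two properties that drive the lower bound.

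**The radial component.** For $\tau>0$ put $Q(\tau)=B\int_0^\tau pq=B\int_\tau^\infty p\,(f-c_f)$. Then
$$u^\circ\cdot F^\circ(\tau)=\tau Q'(\tau).\tag{4}$$
On $(0,\infty)$, $q$ changes sign once, from positive to negative, at the point $\tau_0$ where $f(\tau_0)=c_f$. Hence $Q>0$. Since $Q'(0+)>0$ and $p$ has Gaussian tails of variance $4$,
$$c\,\tau e^{-\tau^2}\le Q(\tau)\le C\tau e^{-c\tau^2}.\tag{5}$$

**A separating direction.** Let $a=\mathbf e_1-\mathbf e_2/\pi(\tau_0)$. The factors $q(\tau)$ and $1-\pi(\tau)/\pi(\tau_0)$ change sign together. Therefore
$$a\cdot u^\circ=1,\qquad a\cdot F^\circ(\tau)>0\quad(\tau>0,\ \tau\ne\tau_0),\qquad a\cdot F^\circ(\tau)\asymp\tau\quad(\tau\downarrow0).\tag{6}$$

In particular, the cRelu STE gradient has no zero on the minimizing ray. This depends on $\beta>0$. If $\beta=0$, then $\pi=0$ and the gradient is radial, so choosing the scale has to solve only one equation. This is the situation found in PSTE.

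### 3.3 Lower bound for monotone STEs

Excluding a zero at finite scale does not exclude convergence with $|w|\to\infty$, as Theorem 1 shows. The next theorem covers both possibilities.

**Theorem 2 (lower bound).** *In each of Examples T and R there is a constant $c>0$, depending only on the example, with the following property. Let $\mu$ be admissible, and in Example R assume also that $\kappa(-\xi)\le\kappa(\xi)$ for $\xi>0$. Run Algorithm 1 from any initial point, with $0<\eta_t\le1/(m+1)$ and $\sum_t\eta_t=\infty$. Then*
$$\sup_{t\ge T}\,(L_t-L^\circ)\ge\frac{c}{\log^2T}\qquad\text{for all large }T.\tag{7}$$
*Moreover, $L_t\to L^\circ$ is possible only if $\mu$ is unbounded and $\mu(\xi)-\mu(-\xi)=\xi^{o(1)}$ as $\xi\to\infty$.*

The proof is in Appendix B. The extra condition in Example R holds whenever $\kappa$ is even or is supported on the positive half-line. It cannot simply be dropped: for $\kappa=1_{\{\xi<0\}}$, Eq. (3) gives $G=0$ at the minimum.

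Define the *settling time* $T(\varepsilon)$ as the least $T$ such that $L_t-L^\circ\le\varepsilon$ for all $t\ge T$, and as $\infty$ if there is none.

**Corollary.** *Every run covered by Theorem 2 has $T(\varepsilon)\ge\exp(c\,\varepsilon^{-1/2})$ for all small $\varepsilon$. In each example, one of the permitted surrogates has $T(\varepsilon)\le\exp(O(\varepsilon^{-1/2}))$ at constant learning rate, from a nonempty open set of initial points.*

*Proof.* The first claim follows from Eq. (7). For the second, apply Theorem 1(a) to Example T and Theorem 1(b) to Example R, where $\rho(\theta^\circ,u^\circ,0+)=Bp(0)c_f>0$. ∎

## 4 Summary

An arbitrarily small second Gaussian component destroys the exact scale selection of the cRelu STE. Symmetry breaking can still remove the bias by sending the norm to infinity. In our examples the best order of the excess loss is then $1/\log^2t$, and logarithmic tails attain it.

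The lower bound is asymptotic for each fixed surrogate. It does not address surrogates retuned for each target accuracy or changed during training, sign-changing derivatives, or stochastic updates. The upper bound is local, and we have not matched the constants in the two bounds.

## A Derivation of Sec. 2

### A.1 Proof of Lemma 1

(1) Choose orthogonal matrices $O_u$ with $O_u\mathbf e_1=u$, locally smooth in $u$, and substitute $z_j=O_u\tilde z_j$ for every $j$. The activations become $\sigma(\tilde z_{j1})$ and no longer depend on $u$. On the $i$-th hyperplane, $\sigma(\tilde z_{i1})=\sigma(\tau)$ is constant on each half-line. The remaining dependence is through $\theta$, $O_u\tilde z_i$, $P$ and $\bar yP$. Integrating the regularity bounds over the hyperplane proves the claim.

(2) Since $\sigma^2=\sigma$, the loss is, up to a constant, a linear combination of integrals $\int\sigma(z_i\cdot w)\phi$ with $\phi\in\{P,\bar yP\}$ and $\int\sigma(z_i\cdot w)\sigma(z_j\cdot w)P$ with $i\ne j$. At $|w|=1$ the gradient of the first is $\int_{z_i\cdot u=0}z_i\phi$. The same formula applies to each factor of the second, and the two partial gradients are jointly continuous.

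Collecting terms, $g$ is the sum over $i$ of the integrals over $\{z_i\cdot u=0\}$ of $z_iP$ times the jump of $\frac12(y-\bar y)^2$. This jump is $v_i$ times the average of the two one-sided values of $y-\bar y$, which gives the formula. Finally,
$$F(0+)-F(0-)=\sum_iv_i^2\int_{z_i\cdot u=0}z_iP,$$
and this vanishes for symmetric patches.

(3) In the same way, $\rho(0+)-\rho(0-)=\sum_iv_i^2\int_{z_i\cdot u=0}P>0$.

(4) By Fubini's theorem, the two integrals are $\sum_iv_i\mathbb E[(y-y^*)\sigma(z_i\cdot u)]$ and $\sum_iv_i\mathbb E[y-y^*]$. ∎

### A.2 One step near a minimum

The following estimate is used for both theorems. Put $d=|u-u^\circ|$ and $\nu=|\nabla_\theta L|$. A superscript $+$ denotes the value after one step of size $\eta\le1/(m+1)$.

**Lemma 2.** *At a nondegenerate local minimum there are $\lambda,\omega,r>0$ such that $D=d+\omega\nu$ satisfies $D\asymp\delta$ and the following holds. Suppose that $D\le r$ and*
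$$sG=W(g+\zeta),\qquad |\zeta|\le\alpha,\qquad 0<W/s^2\le\alpha\le r .$$
*Then, with $\gamma=\eta W/s^2$,*
$$D^+\le(1-\lambda\gamma)D+C\gamma\alpha,\qquad \nu^+\le(1-\lambda\eta)\nu+C\gamma,\qquad |\log(s^+/s)|\le C\gamma\alpha .\tag{8}$$

*Proof.* The loss is quadratic in $\theta$, with coefficients Lipschitz in $u$. Its Hessian $H(u)$ in $\theta$ is the Gram matrix of the features. Since $P>0$, all activation patterns have positive probability, so $\lambda I\preceq H(u)\preceq(m+1)I$ for some $\lambda>0$. The minimizer $\theta(u)$ is therefore Lipschitz, and $\nu\asymp|\theta-\theta(u)|$. This gives $D\asymp\delta$.

The reduced loss $\ell(u)=L(\theta(u),u)$ is $C^2$ near $u^\circ$, with positive definite Hessian there. After decreasing $\lambda$, we have near the minimum
$$\nabla\ell(u)\cdot(u-u^\circ)\ge4\lambda d^2,\qquad|\nabla\ell(u)|\le Cd,\qquad g=\nabla\ell(u)+O(\nu).$$

Now $w^+=s\,(u-\gamma(g+\zeta))$. Since $g\perp u$ and $\gamma\le\alpha$, we get $s^+/s=1+O(\gamma\alpha)$ and $u^+=u-\gamma g+O(\gamma\alpha)$. For small $r$ we have $|u-\gamma\nabla\ell(u)-u^\circ|\le(1-2\lambda\gamma)d$. Also $\nabla_\theta L(\theta^+,u)=(I-\eta H(u))\nabla_\theta L(\theta,u)$. Hence, for some $C_0$,
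$$d^+\le(1-2\lambda\gamma)d+C_0\gamma(\nu+\alpha),\qquad \nu^+\le(1-\lambda\eta)\nu+C_0\gamma(d+\nu+\alpha).$$
With $\omega=\lambda/C_0$, these give
$$D^+\le(1-\lambda\gamma)d+(1-\lambda\eta+C\gamma)\,\omega\nu+C\gamma\alpha .$$
Since $\gamma/\eta\le r$, the second coefficient is at most $1-\lambda\gamma$ when $r$ is small. ∎

### A.3 Proof of Theorem 1

**Direction.** By Eq. (2), $sG=\int\kappa(\xi)F(\theta,u,\xi/s)\,d\xi$. Since $|\xi|\kappa(\xi)\le1$, Lemma 1(1) shows that the region $|\xi|>s$ contributes $O(1)$. On $|\xi|\le s$, replacing $F(\xi/s)$ by $F(0\pm)$ also costs $O(1)$. Lemma 1(2) then gives
$$sG=Wg+O(1),$$
with $W=2\log s$ in case (a) and $W=\log s$ in case (b). So for large $s$ and $D\le r$, Lemma 2 applies with $\alpha=C/\log s$.

**Norm.** Put $J=\rho(0+)-\rho(0-)$ in case (a) and $J=\rho(0+)$ in case (b). It is positive at the minimum, so $J\asymp1$ on $\{D\le r'\}$ for some $0<r'\le r$.

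In case (a), $\xi\kappa(\xi)=\operatorname{sign}(\xi)\,[1-(1-|\xi|)_+]$. In case (b), the same formula holds with $\sigma$ in place of $\operatorname{sign}$. Lemma 1(1) and (4) give
$$w\cdot G=\int s\tau\,\kappa(s\tau)\,\rho\,d\tau=O(\nu)-\frac{J}{2s}+O(s^{-2}).$$
Since $|G|=O(s^{-1}\log s)$,
$$(s^+)^2-s^2=\eta\Big(\frac Js+O(\nu)+O(s^{-2}\log^2s)\Big).$$
By Eq. (8), $\nu-\nu^+\ge\lambda\eta\nu-C\eta s^{-2}\log s$. Choose $K$ so that $K\lambda$ exceeds the constant in $O(\nu)$, and put $Y=s^2-K\nu$ and $\tilde Y=s^2+K\nu$. For large $s$,
$$Y^+-Y\ge c\eta/s,\qquad \tilde Y^+-\tilde Y\le C\eta/s.\tag{9}$$

**Conclusion.** Take $S$ so large that these estimates hold for $s\ge S$, and that $C\alpha\le\lambda r'$ in Eq. (8). The set $\{D\le r',\ Y\ge S^2\}$ is then invariant, and it contains the initial points of the theorem.

On this set both $Y$ and $\tilde Y$ equal $s^2+O(1)$. From here on, constants may depend on $\eta$ and the initial point. The first inequality in Eq. (9) shows that $Y^{3/2}$ grows at least linearly, so $s_t\ge ct^{1/3}$. Summing the second gives $s_t\le Ct^{1/3}$.

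Between steps $\lfloor t/2\rfloor$ and $t$, we therefore have $\alpha\le C/\log t$ and $\sum\gamma\ge ct^{1/3}$. Iterating Eq. (8) over these steps yields
$$D_t\le r'e^{-ct^{1/3}}+C/\log t .$$
Since $\delta\asymp D$ and $L-L^\circ\asymp\delta^2$, the theorem follows. ∎

## B Derivation of Sec. 3

### B.1 Derivation of the minima

Let $\bar f=\mathbb Ef(z\cdot\mathbf e_1)$, and let $f_o$ be the odd part of $f$. Thus $f_o=\tanh$ in Example T and $f_o(\tau)=\tau/2$ in Example R. By the symmetry of $z$,
$$\Gamma(u):=\operatorname{Cov}\big(\sigma(z\cdot u),f(z\cdot\mathbf e_1)\big)=\tfrac12\mathbb E\big[\operatorname{sign}(z\cdot u)f_o(z\cdot\mathbf e_1)\big].$$
The function $\Gamma$ is odd, and the rotation used in A.1 shows that it is smooth. Moreover,
$$\Gamma(\mathbf e_1)-\Gamma(u)=\mathbb E\big[\,|f_o(z\cdot\mathbf e_1)|\,;\ (z\cdot u)(z\cdot\mathbf e_1)<0\big]\ge c\,|u-\mathbf e_1|^2 .$$
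Indeed, inside the unit ball the wedge has probability of order $|u-\mathbf e_1|$, and $|z\cdot\mathbf e_1|\ge c|u-\mathbf e_1|$ on a fixed fraction of it.

Independence of the patches gives
$$L=\tfrac12\Big(b+\tfrac12\sum_iv_i-\bar f\sum_iv_i^*\Big)^2+\tfrac18\big|v-4\Gamma(u)v^*\big|^2-2\Gamma(u)^2|v^*|^2+\tfrac12\operatorname{Var}y^* .$$
The third term is minimal exactly at $u=\pm\mathbf e_1$. The first two terms vanish at the points listed in Sec. 3.1. In Example R they cannot both vanish at $u=-\mathbf e_1$, because $\bar f=c_f/2$ and $\sum_iv_i^*\neq0$. This identifies the global minima. The formula also gives $L-L^\circ\ge c\delta^2$ near each of them, so they are nondegenerate.

### B.2 Setup for Theorem 2

If $L_t\not\to L^\circ$, Eq. (7) is immediate. So assume $L_t\to L^\circ$.

At $w=0$ the network is constant and its loss is at least $\frac12\operatorname{Var}y^*>L^\circ$. Hence $w_t\ne0$ for large $t$. By coercivity in $\theta$, the pair $(\theta_t,u_t)$ approaches the set of global minima. It converges to one of them, since $|\theta_{t+1}-\theta_t|\le\nu_t\to0$. In Example T, Algorithm 1 commutes with $(\theta,w)\mapsto(-\theta,-w)$, by the symmetry $(Z,y^*)\mapsto(-Z,-y^*)$ of the data. We may therefore assume that $\delta_t\to0$, with $u^\circ=\mathbf e_1$.

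For $\xi>0$, let $k(\xi)=\kappa(\xi)+\kappa(-\xi)$ in Example T and $k(\xi)=\kappa(\xi)$ in Example R. In both cases,
$$k(\xi)\le\kappa(\xi)+\kappa(-\xi)\le2k(\xi),$$
and $k\ge k_0>0$ on some interval $(0,\xi_0)$. For a function $\phi(\tau)$ on $(0,\infty)$, write
$$\langle\phi\rangle_x=\int_0^\infty k(\xi)\,\phi(\xi e^{-x})\,d\xi .$$
The variable $x$ plays the role of $\log s$.

Let $E(\tau)=e^{-c_0\tau^2}$, with $c_0$ sufficiently small. Suppose $\delta':=\delta+|x-\log s|\le1$. In the formula $sG=\int\kappa(\xi)F(\theta,u,\xi/s)\,d\xi$, compare $F(\theta,u,\xi/s)$ with $F^\circ(\xi e^{-x})$ using Lemma 1(1). Do the same for $u\cdot F=\tau\rho$. By Eqs. (3) and (4),
$$s\,a\cdot G=\langle a\cdot F^\circ\rangle_x+O\big(\delta'\langle E\rangle_x\big),\tag{10}$$
$$w\cdot G=\langle\tau Q'\rangle_x+O\big(\delta'\langle\tau E\rangle_x\big).\tag{11}$$

We measure the mass and the width of the surrogate by
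$$M(x)=\int_{\mathbb R}\frac{\kappa(\xi)\,d\xi}{(1+|\xi|e^{-x})^2},\qquad h(x)=\frac{M'(x)}{M(x)} .$$
Differentiating under the integral gives
$$M\asymp\big\langle(1+\tau)^{-2}\big\rangle_x,\qquad M'\asymp\big\langle\tau(1+\tau)^{-3}\big\rangle_x,\qquad 0<h\le2,\qquad|M''|\le2M' .$$
In particular $|(\log h)'|\le4$. So $M$, $M'$ and $h$ change by bounded factors under bounded shifts of $x$. Since $k\ge k_0$ near zero, there is $c_\kappa>0$, depending on the surrogate, with
$$CM'(x)\ge\langle\tau E\rangle_x\ge c_\kappa e^{-x}\qquad(x\ge0).\tag{12}$$

We show that the norm diverges (B.3) and that the error is controlled on both sides by $h$ (B.4, B.5). We then show that the norm can diverge only if $h(x)\ge c/x$ (B.6, B.7).

### B.3 The norm diverges

Fix $S>0$. For $s\le S$, Eqs. (2) and (6) give
$$a\cdot G\ge k_0\int_0^{\xi_0/S}a\cdot F^\circ\,d\tau-C\|\kappa\|_\infty\delta .$$
Thus there is $c_S>0$ such that, for large $t$, $s_t\le S$ implies $a\cdot G_t\ge c_S$. Also $a\cdot w_t=s_t(1+O(\delta_t))\ge s_t/2$ for large $t$.

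Suppose $a\cdot w_t\le S/2$ at such a time. By induction, $a\cdot w$ then decreases by at least $c_S\eta_j$ at every step $j\ge t$. It tends to $-\infty$, a contradiction. Since $S$ was arbitrary, $a\cdot w_t\to\infty$ and $s_t\to\infty$.

### B.4 The width is bounded by the error

Define
$$\Delta(x)=e^{-x/2}+\sup_{t\ge e^{x/2}}\delta_t .$$
This function is nonincreasing and tends to zero.

For large $x$, let $t$ be the first index with $a\cdot w_{t+1}>e^x$. This step increases $a\cdot w$, so $a\cdot G_t<0$. The steps of the run are bounded, because $\kappa$ and $\theta_t$ are. Hence, for large $x$,
$$t\ge e^{x/2},\qquad e^x-e^{x/2}\le a\cdot w_t\le e^x .$$
It follows that $\delta_t+|x-\log s_t|\le C\Delta(x)$. Eq. (10) now gives, for every large $x$,
$$\langle a\cdot F^\circ\rangle_x\le C\Delta(x)\langle E\rangle_x .$$

Apply this at $x+x'$, use $\Delta(x+x')\le\Delta(x)$, and integrate against $e^{-2x'}dx'$ over $x'\ge0$. Inside the brackets, a function $\phi$ is replaced by
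$$\int_0^\infty e^{-2x'}\phi(\tau e^{-x'})\,dx'=\tau^{-2}\int_0^\tau\tau'\phi(\tau')\,d\tau' .$$
For $\phi=a\cdot F^\circ$, this is at least $c\tau(1+\tau)^{-3}$ by Eq. (6). For $\phi=E$, it is at most $C(1+\tau)^{-2}$. Therefore
$$h(x)\le C\Delta(x)\qquad\text{for large }x.\tag{13}$$
In particular, $h(x)\to0$ and $M(x)=e^{o(x)}$.

### B.5 The error is bounded by the width

The patches are symmetric, so Lemma 1(1) and (2) give
$$F(\theta,u,\tau)=\frac{g}{(1+|\tau|)^2}+O\Big(\frac{|\tau|}{(1+|\tau|)^3}\Big).$$
Write $x_t=\log s_t$ and $h_t=h(x_t)$. Integrating against $\kappa$ yields
$$s_tG_t=M(x_t)\big(g_t+O(h_t)\big).\tag{14}$$
By Eq. (12) and $M=e^{o(x)}$, we have $M(x)e^{-2x}\le h(x)$ for large $x$. So Lemma 2 applies at all large times, with $W=M(x_t)$ and $\alpha=Ch_t\to0$. It gives
$$D_{t+1}\le(1-\lambda\gamma_t)D_t+C\gamma_th_t,\qquad|x_{t+1}-x_t|\le C\gamma_th_t .\tag{15}$$

Since $x_t\to\infty$, the second inequality forces $\sum_t\gamma_t=\infty$. Together with $|(\log h)'|\le4$ and $h_t\to0$, it also gives $h_{t+1}\ge(1-\lambda\gamma_t/2)h_t$ for large $t$. Hence
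$$\frac{D_{t+1}}{h_{t+1}}\le\Big(1-\frac{\lambda\gamma_t}2\Big)\frac{D_t}{h_t}+2C\gamma_t .$$
Thus $\limsup_t D_t/h_t\le4C/\lambda$, and
$$\delta_t\le Ch_t\qquad\text{for large }t.\tag{16}$$

### B.6 The condition for passing each scale

Put $A(x)=\langle Q\rangle_x>0$, so that $A'(x)=-\langle\tau Q'\rangle_x$.

For large $x$, let $t$ be the first index with $s_{t+1}>e^x$. Then $x_t\le x<x_{t+1}$, and Eqs. (15) and (16) give $\delta_t+|x-x_t|\le Ch(x)$.

The norm increases at this step, so $w_t\cdot G_t<\frac12\eta_t|G_t|^2$. Since $|g_t|\le C\delta_t$, Eqs. (14) and (16) imply
$$w_t\cdot G_t\le Ce^{-2x}M(x)^2h(x)^2\le h(x)\langle\tau E\rangle_x .$$
The last inequality holds for large $x$, by Eq. (12) and $M=e^{o(x)}$. Substituting into Eq. (11) gives
$$-A'(x)\le Ch(x)\langle\tau E\rangle_x .$$

Fix $l>0$ with $e^{-2l}\le c_0$. By Eq. (5), $\tau E(\tau)\le CQ(\tau e^{-l})$, so $\langle\tau E\rangle_x\le CA(x+l)$. Also $h(x)\le Ch(x+l)$. Hence there is $\Lambda>0$, depending only on the example, such that
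$$-A'(x)\le\Lambda\,h(x+l)\,A(x+l)\qquad\text{for every large }x.\tag{17}$$

### B.7 Completion of the proof

Define
$$V(x)=A(x)+\Lambda\int_x^{x+l}h(x')A(x')\,dx' .$$
By Eq. (17), $V'\ge-\Lambda hA\ge-\Lambda hV$ for large $x$. Since $h=M'/M$, the function $VM^\Lambda$ is nondecreasing for large $x$.

Eq. (5) gives $A\le CM'$, and therefore
$$A\le V\le CM' .$$
Thus $M'M^\Lambda$ is eventually bounded below by a positive number, and $M(x)\to\infty$.

Next let
$$N(x)=\int_{-\infty}^xA=\langle\Phi\rangle_x,\qquad\text{where }\ \Phi(\tau)=\int_\tau^\infty Q(\tau')\,\frac{d\tau'}{\tau'} .$$
By Eq. (5), $0<\Phi(0)<\infty$ and
$$\Phi(\tau)=\Phi(0)(1+\tau)^{-2}+O\big(\tau(1+\tau)^{-3}\big).$$
Since $h\to0$, this implies $N\asymp M$ for large $x$. For a large fixed $x_*>0$ and all $x>x_*$,
$$
\begin{aligned}
N(x)^{\Lambda+1}-N(x_*)^{\Lambda+1}&=(\Lambda+1)\int_{x_*}^xAN^\Lambda\ \le\ C\int_{x_*}^xVM^\Lambda\\
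&\le Cx\,V(x)M(x)^\Lambda\ \le\ Cx\,h(x)M(x)^{\Lambda+1}.
\end{aligned}
$$
Because $M\to\infty$, the left side is at least $cM(x)^{\Lambda+1}$ for large $x$. Hence
$$h(x)\ge c/x\qquad\text{for all large }x.$$

By Eq. (13), $\Delta(x)\ge c/x$. The term $e^{-x/2}$ in $\Delta$ is negligible, so taking $x=2\log T$ gives
$$\sup_{t\ge T}\delta_t\ge\frac{c}{\log T}\qquad\text{for all large }T.$$
Since $L-L^\circ\asymp\delta^2$ near the minimum, this proves Eq. (7).

Finally, $M(x)\le\int_{\mathbb R}\kappa$ and $M\to\infty$, so $\mu$ is unbounded. Also
$$\mu(e^x)-\mu(-e^x)\le4M(x)=e^{o(x)} .$$
This proves the last assertion of Theorem 2. ∎
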